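# SignSGD with Federated Defense Can Defeat Itself: Sharp Limits of Learning Weights from Decoded Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

SignSGD with federated defense (signSGD-FD) weights each worker by its agreement with the server's past decisions. Park and Lee (2024) showed that sign-inverting attackers do not weaken its guarantee, provided that the learned weights are accurate. We show that this proviso cannot be removed. With $M\to\infty$ workers, total signal strength $\lambda$, and an initial phase of $T_{\mathsf{in}}$ rounds, a coordinate becomes permanently inverted with limiting probability $\Phi(-4\rho/\sqrt\pi)$, where $\rho=\lim T_{\mathsf{in}}\lambda/\sqrt M$. Thus, with no attacker, signSGD-FD can perform gradient ascent on half of the coordinates on average, while majority voting has error $\exp(-M^{\Omega(1)})$. When $\rho=\infty$, the claimed error exponent is eventually attained without any assumption on the weights. We also prove that, for every fixed system and sufficiently weak signals, the entire infinite sequence of decoders is distributed almost as if the workers had tossed coins. In this regime, signSGD-FD is no better than majority voting under attack, to first order.

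## 1. Introduction

In signSGD with majority voting (signSGD-MV), each worker sends the signs of its stochastic gradient, and the server returns the majority in each coordinate (Bernstein et al., 2018). A worker who inverts its signs cancels a benign worker, so $L$ such attackers reduce the voting margin from $M$ to $M-2L$.

Park and Lee (2024) observed that an inverted vote is as informative as an honest one. Their algorithm, signSGD-FD, estimates each worker's error rate by comparing its votes with the decoded signs, and gives negative weights to workers who usually disagree. They concluded that convergence is unaffected by sign inversion whenever $L<M/2$.

Their analysis assumes that every learned weight stays within fixed factors of the true log-likelihood ratio (LLR). However, the decisions that train the weights are produced by those same weights. The natural improvement of their result would be to prove that this feedback loop works. We show how far that is possible.

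### 1.1. Contribution

We analyze the actual weight dynamics, within the channel and attack models of Park and Lee.

- **A sharp threshold for runaway.** For many workers, we compute the limiting probability that all benign workers receive negative weights forever (Theorem 4.3). It ranges from $1/2$ to $0$, and vanishes exactly when $T_{\mathsf{in}}\lambda/\sqrt M\to\infty$. Above this threshold, we obtain the error exponent of Park and Lee without their weight assumption.
- **Divergence without attackers.** Below the threshold, the average gradient norm on a quadratic grows at least as $\sqrt T$. For signSGD-MV it decays as $1/\sqrt T$ (Corollary 4.4).
- **No harnessing of weak signals.** For any fixed number of workers, initial phase, and regular weight function, sufficiently weak signals have almost no effect on the learned decoders, even over infinite time (Theorem 4.5). The factor $1-2L/M$ of majority voting then returns (Corollary 4.6).

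These results leave the conditional theorems of Park and Lee intact. They refute the unconditional invariance claim.

### 1.2. Related Works

**Robust sign descent:** Bernstein et al. (2019), Mengoli et al. (2025), and Paz et al. (2026) analyze the unweighted vote under attack. Jin et al. (2020) and Park, Poor, and Lee (2024) also learn weights from the aggregated sign. We are not aware of a previous limit law or all-time lower bound for these weight dynamics.

**Weighted majority voting:** Berend and Kontorovich (2015) study weights estimated from true labels. Li and Yu (2014) reweight votes on a fixed batch, where earlier decisions can be revised. Bonald and Combes (2017) estimate reliabilities from correlations between workers. SignSGD-FD has no labels and never revises a decision.

**Self-reinforcing processes:** Learning from one's own decisions goes back at least to Scudder (1965). The term *runaway* comes from decision-directed receivers (Davisson and Schwartz, 1970). Our first proof follows the general idea of reducing a high-dimensional online algorithm to a low-dimensional diffusion near an unstable point (Ben Arous et al., 2022). Our second uses the parameters of Chow (1961), a potential argument like that for fictitious play (Monderer and Shapley, 1996), and avoidance of unstable points in the spirit of Pemantle (1990). We prove the versions that we need.

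## 2. Preliminaries

### 2.1. Channels and Attacks

There are $M$ workers and $N$ coordinates. Let $U_n^t\in\{\pm1\}$ be the sign of $\partial_nf(\mathbf x^t)$, with $+1$ at zero. The server receives
$$Y_{m,n}^t=U_n^tX_{m,n}^t .$$
Given the past, the signs $X_{m,n}^t$ are independent. Their means are the *biases* $1-2p_{m,n}^t$, where $p_{m,n}^t$ is the cross-over probability.

The stochastic sign flip attack flips each vote of $L$ fixed workers with probability $r$, which multiplies their biases by $1-2r$. Sign inversion is the case $r=1$.

The server decodes $\hat U_n^t$ and sets $x_n^{t+1}=x_n^t-\delta\hat U_n^t$. We write $J_n^t=\hat U_n^tU_n^t$, so that $J_n^t=-1$ denotes an error.

### 2.2. Known Guarantees

Suppose that $f\ge f^\star$ has coordinate-wise smoothness constants $\mathbf L$, and that the conditional decoding error is always at most $P_{\mathsf E}<1/2$. For $\delta=\sqrt{2(f^1-f^\star)/(T\|\mathbf L\|_1)}$, Park and Lee prove
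$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(\mathbf x^t)\|_1\Big]\le\frac{1}{1-2P_{\mathsf E}}\sqrt{\frac{2(f^1-f^\star)\|\mathbf L\|_1}{T}}. \tag{1}$$
For biases $\theta_1,\dots,\theta_M$ and exact LLR weights, their decoding bound reads
$$P_{\mathsf E}\le\exp\Big(-\frac12\sum_m\theta_m\operatorname{artanh}\theta_m\Big). \tag{2}$$
The exponent loses a constant factor if the weights are assumed accurate up to constant factors. Since (2) is even in each $\theta_m$, it is invariant under sign inversion.

## 3. SignSGD with Federated Defense

### 3.1. Algorithm

Write $\tau=T_{\mathsf{in}}\ge1$. We follow the update equations in Section 3.1 of Park and Lee, starting the second phase from the last pooled estimate. The *agreement score* $a=1-2\hat p$ after round $t$ is
$$a_{m,n}^t=\begin{cases}\dfrac1{Nt}\displaystyle\sum_{i\le t}\sum_{n'\le N}Y_{m,n'}^i\hat U_{n'}^i,&t\le\tau,\\[3mm]\dfrac1t\Big(\tau a_{m,n}^\tau+\displaystyle\sum_{\tau<i\le t}Y_{m,n}^i\hat U_n^i\Big),&t>\tau.\end{cases} \tag{3}$$
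Round 1 uses majority voting. Round $t+1$ uses the decoder
$$A_n^{t+1}(\mathbf y)=\operatorname{sign}\sum_m\varphi(a_{m,n}^t)\,y_m .$$
The LLR weights correspond to $\varphi=\operatorname{artanh}$. A decoder value of zero is resolved by a fair coin. A pooled score of $\pm1$, for which the LLR is undefined, is replaced by $0$.

### 3.2. Remarks

These remarks give intuition only.

**A correct start can be forgotten:** After $k$ rounds of the second phase, the unnormalized scores contain noise of norm about $\sqrt{kM}$. This noise can make the decisions nearly random for about $M/\lambda^2$ rounds. Their sum then fluctuates by about $\sqrt M/\lambda$, whereas the initial phase gives a head start of only $\tau$.

**A worker agrees with its own influence:** Even a coin-tossing worker agrees with the decision whenever its vote is pivotal. This effect does not shrink with the signal, and it can hold a decoder in place.

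## 4. Convergence Analysis

### 4.1. Assumptions

**Assumption 4.1 (Stationary channels).** Benign workers have bias $\theta>0$, and $L<M/2$ attacked workers have bias $(1-2r)\theta$. We write $\boldsymbol\theta$ for the vector of biases and
$$\lambda=\|\boldsymbol\theta\|_2^2=\theta^2\big(M-4r(1-r)L\big).$$

This is the channel model of Park and Lee with a common, constant cross-over probability. It arises, for example, from multiplicative Gaussian gradient noise.

**Assumption 4.2 (Regular weights).** The function $\varphi$ is $C^2$ on $(-1,1)$ with $\varphi'>0$. Either it extends to $[-1,1]$ with these properties, or $\varphi(a)\to\pm\infty$ as $a\to\pm1$.

LLR, linear, and exponential weights are all regular.

### 4.2. Runaway with Many Workers

Let $\Phi$ be the standard normal distribution function.

**Theorem 4.3 (Runaway probability).** *Fix $\alpha<1/2$ and $\beta\in(0,1/2)\setminus\{1/4\}$. Run signSGD-FD under Assumption 4.1 with $M\to\infty$, $\theta=M^{-\beta}$, $L\le\alpha M$, and $N\ge M$. Suppose that*
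$$\tau\lambda/\sqrt M\to\rho\in[0,\infty].$$
*For each coordinate $n$, there are disjoint events $\mathcal E_+$ and $\mathcal E_-$ with*
$$\mathbb P[\mathcal E_\pm]\to\Phi\big(\pm4\rho/\sqrt\pi\big).$$
*On $\mathcal E_s$, for a constant $c>0$,*
$$\limsup_{t\to\infty}\|\mathbf a_n^t-s\boldsymbol\theta\|_\infty\le e^{-c\lambda},\qquad \limsup_{t\to\infty}\mathbb P\big[\hat U_n^t\ne sU_n^t\mid\text{past}\big]\le e^{-(1/2-o(1))\lambda}. \tag{4}$$
*On $\mathcal E_-$, moreover, $\sum_{i\le t}J_n^i\le-0.9t$ for all $t\ge M$.*

The exponent in (4) matches (2) to leading order. On $\mathcal E_-$, however, it bounds the probability of being *right*.

For fixed $T_{\mathsf{in}}$, the threshold is $\theta=M^{-1/4}$. The runaway probability tends to $0$ for $\beta<1/4$ and to $1/2$ for $\beta>1/4$. For example, let $\theta=M^{-1/3}$ and $L=0$. Majority voting errs with probability at most $\exp(-M^{1/3}/2)$, but signSGD-FD needs $T_{\mathsf{in}}\gg M^{1/6}$ to avoid runaway. This happens even though the initial phase estimates the weights almost perfectly (Lemma A.1).

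**Corollary 4.4 (Divergence).** *In Theorem 4.3, let $\rho<\infty$, $f(\mathbf x)=\|\mathbf x\|_2^2/2$, and $\mathbf x^1=(1,\dots,1)$. Let $T\ge4M$, and use the learning rate of (1). Then signSGD-FD satisfies*
$$\mathbb E\Big[\frac1T\sum_{t=1}^T\|\nabla f(\mathbf x^t)\|_1\Big]\ge\Big(0.4\,\Phi\big(-4\rho/\sqrt\pi\big)-o(1)\Big)N\sqrt T .$$
*For signSGD-MV, the same quantity is at most $(1+o(1))N/\sqrt T$.*

### 4.3. Freezing with Weak Signals

A longer initial phase prevents runaway. The next obstruction applies to every fixed initial phase, and does not require stationary channels.

**Theorem 4.5 (Freezing).** *Fix $M\ge2$, $N$, $\tau$, and a function $\varphi$ satisfying Assumption 4.2.*

1. *If all votes are independent fair coins, then almost surely each coordinate's decoder changes only finitely often.*
2. *For every $\eta>0$, there is $\theta_0>0$ with the following property. Suppose that all biases have magnitude at most $\theta_0$; they may depend arbitrarily on the past. Then the law of the entire sequence $(A_n^t)_{n\le N,\,t\ge1}$ is within total variation distance $\eta$ of its law under fair coins.*

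**Corollary 4.6 (No harnessing).** *Let $\mu_M$ be the expected absolute sum of $M$ independent fair signs. Under Assumptions 4.1 and 4.2, as $\theta\to0$ with all other parameters fixed,*
$$\sup_{t\ge1}\Big(1-2\,\mathbb P[\hat U_n^t\ne U_n^t]\Big)=\Big(1-\frac{2rL}M\Big)\mu_M\theta+o(\theta).$$
*Majority voting attains the right-hand side. For $r=1$, the true LLR weights attain $\mu_M\theta+o(\theta)$.*

Park and Lee use $M=15$, $L=6$, and $r=1$ in their experiments. For these values and weak signals, signSGD-FD never obtains more than $1/5+o(1)$ of the oracle's decoding advantage.

The votes do contain the necessary information. For $r=1$ and any $\theta>0$, the signs of the empirical correlations between workers eventually reveal the two groups, and the larger group is benign. The loss comes from using decoded signs as labels.

## 5. Conclusion

With many workers, in the regime of Theorem 4.3, signSGD-FD attains its claimed exponent with probability tending to one exactly when $T_{\mathsf{in}}\gg\sqrt M/\lambda$. Otherwise it can diverge without an attacker. In any fixed system, no regular weight function lets the update (3) harness sufficiently weak signals.

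Both results are asymptotic, and our proof gives no explicit value of $\theta_0$. Determining that value, and measuring these effects in neural network training, remain open.

## Impact Statements

This work identifies failure modes of a proposed defense and gives a design condition for its initial phase. It introduces no new attack.

## A. Proof of Theorem 4.3

Throughout, $M$ is large, $\|\cdot\|$ is the Euclidean norm, and "w.h.p." means with probability $1-o(1)$. The positive constants $c,C$ depend only on $\alpha,\beta$. Besides the Azuma, Bernstein, and McDiarmid inequalities, we use four standard facts.

- **(T1) Hoeffding.** If $\mathbf X$ has independent sign entries with mean $\boldsymbol\theta$ and $\langle\mathbf w,\boldsymbol\theta\rangle>0$, then $\mathbb P[\langle\mathbf w,\mathbf X\rangle\le0]\le\exp(-\langle\mathbf w,\boldsymbol\theta\rangle^2/(2\|\mathbf w\|^2))$.
- **(T2) Line crossing.** A martingale with $m_0=0$ and conditionally $O(1)$-sub-Gaussian increments satisfies $\mathbb P[\exists j:m_j\ge u+vj]\le e^{-cuv}$ for $u,v>0$.
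- **(T3) Berry–Esseen** (Bentkus, 2005). Let $Z_m$ be independent centered vectors in dimension one or two, with identity total covariance. On every convex set, the law of $\sum_m Z_m$ differs from the standard Gaussian law by at most $C\sum_m\mathbb E\|Z_m\|^3$.
- **(T4) Martingale CLT** (Hall and Heyde, 1980, Chapter 3). Suppose that a martingale difference array satisfies the conditional Lindeberg condition, and that its summed conditional variances converge in probability to a constant $\sigma^2$. Then its sums converge in law to $\mathcal N(0,\sigma^2)$.

Note that $\theta^2M/2\le\lambda\le\theta^2M$. Set
$$H=\ln M,\qquad b=\sqrt M/\lambda,\qquad k_1=\lceil\max(b,1)^2H^{10}\rceil .$$
Let $\epsilon=M^{-\zeta}$, where $\zeta>0$ is so small that $\lambda$, $1/\theta$, and, if $\beta>1/4$, also $b$ are at least $\epsilon^{-10}$.

### A.1. The Initial Phase

**Lemma A.1.** *W.h.p., $\|\mathbf a^\tau-\boldsymbol\theta\|_\infty\le\epsilon\theta$.*

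*Proof.* By Azuma's inequality, the following hold for all $t\le\tau$, except with probability $CM\sum_{t\ge1}e^{-cNt\epsilon^2\theta^2}=o(1)$. Each worker's first $Nt$ variables $X$ have average within $\epsilon\theta/2$ of its bias. The fraction of errors in the first $t$ rounds exceeds the average conditional error probability by at most $\epsilon\theta/8$.

By (T1), the conditional error is at most $e^{-c\lambda}$ in round 1, since $\sum_m\theta_m\ge(1-2\alpha)\theta M$. The same holds in any round whose scores are within $\epsilon\theta$ of $\boldsymbol\theta$. Since $Y\hat U=XJ$, induction on $t$ gives
$$\|\mathbf a^t-\boldsymbol\theta\|_\infty\le\epsilon\theta/2+2(\epsilon\theta/8+e^{-c\lambda})\le\epsilon\theta.\qquad\square$$

Condition on such an initial phase, and fix a coordinate. Index subsequent rounds by $k$, always writing $t=\tau+k$, and let $\mathcal F_k$ be the history. Define
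$$\mathbf v_k=t\mathbf a^t=\tau\mathbf a^\tau+\sum_{i\le k}J_i\mathbf X_i,\qquad \mathbf w_k=t\operatorname{artanh}(\mathbf v_k/t),$$
$$\boldsymbol\xi_k=\sum_{i\le k}J_i(\mathbf X_i-\boldsymbol\theta),\qquad z_k=\tau+\sum_{i\le k}J_i,\qquad y_k=\langle\mathbf v_k,\boldsymbol\theta\rangle/\lambda .$$
Then $J_{k+1}=\operatorname{sign}\langle\mathbf w_k,\mathbf X_{k+1}\rangle$, apart from ties, and
$$\|\mathbf v_k-\boldsymbol\xi_k\|_\infty\le2\theta t. \tag{5}$$

### A.2. Estimates for All Decision Sequences

**Lemma A.2.** *W.h.p., the following hold for all $k\ge0$.*

1. $\big|\|\boldsymbol\xi_k\|^2-k(M-\lambda)\big|\le Ck\big(\sqrt{M(k+H)}+k+H\big)$.
2. $|y_k-z_k|\le3\epsilon t$.
3. *Let $t\ge H$ and $h\in\{1/8,\,3H/\sqrt t\}$ with $h\le1/8$. If $\|\mathbf v_k\|_\infty\le ht$, then $|\langle\mathbf w_k-\mathbf v_k,\boldsymbol\theta\rangle|\le2h^2\lambda t$.*
4. *If $t\ge k_1$, then $\|\sum_{i\le k}\mathbf X_i\|_\infty\le t/50$.*

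*Proof.* Item 4 follows from Hoeffding's inequality and a union bound. We prove items 1–3 for each deterministic sequence $(J_1,\dots,J_k)$, with failure probability $Ce^{-k-H}$. A union bound over all sequences and all $k$ then costs $O(1/M)$.

Item 1 is Bernstein's inequality for the independent sub-exponential variables $\xi_{k,m}^2/k$.

For item 2, Hoeffding's inequality gives $|\langle\boldsymbol\xi_k,\boldsymbol\theta\rangle|\le2\sqrt\lambda(k+H)$. Hence $|y_k-z_k|\le2\epsilon\tau+2(k+H)/\sqrt\lambda\le3\epsilon t$.

For item 3, let $R(x)=\operatorname{artanh}x-x$ on $[-h,h]$, extended continuously by constants. This function is odd and $\ell$-Lipschitz with $\ell=1.1h^2$. Put $Q=\sum_m\theta_m\,tR(v_{k,m}/t)$.

Couple each $X_{i,m}$ with a fair sign $X'_{i,m}$ so that $\mathbb E|X_{i,m}-X'_{i,m}|=|\theta_m|$. The sum $\sum_iJ_iX'_{i,m}$ is symmetric, so
$$|\mathbb EQ|\le\ell\sum_m|\theta_m|\big(\tau|a_m^\tau|+k|\theta_m|\big)\le(1+2\epsilon)\ell\lambda t .$$
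Changing $X_{i,m}$ changes $Q$ by at most $2\ell|\theta_m|$. McDiarmid's inequality therefore gives $|Q-\mathbb EQ|\le2\ell\sqrt\lambda(k+H)=o(\ell\lambda t)$. Finally, $Q=\langle\mathbf w_k-\mathbf v_k,\boldsymbol\theta\rangle$ when $\|\mathbf v_k\|_\infty\le ht$. $\square$

Below, we intersect with high-probability events rather than condition on them. All martingales are thus defined under the original law.

### A.3. Lock-In

**Lemma A.3.** *Fix $s=\pm1$ and a time with $t\ge k_1$. Up to an event of probability $o(1)$, if $sz_k\ge0.95t$ at that time, then $sz_k\ge0.9t$ at all later times, and (4) holds.*

*Proof.* Consider any time with $t\ge k_1$ and $sz_k\ge0.9t$. At most $0.05t$ of the $J_i$ differ from $s$. Lemma A.2(4) gives
$$\|\mathbf v_k\|_\infty\le2\theta\tau+t/50+0.1t\le t/8 .$$
Items 2 and 3 now give $s\langle\mathbf w_k,\boldsymbol\theta\rangle\ge\lambda t/2$. Item 1 and (5) give $\|\mathbf w_k\|\le C(\sqrt\lambda\,t+\sqrt{tM})$. By (T1),
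$$\mathbb P[J_{k+1}\ne s\mid\mathcal F_k]\le\exp\big(-c\min\{\lambda,t/b^2\}\big)=o(1). \tag{6}$$

Thus $sz_k$ has drift at least $0.99$ until the inequality $sz_k\ge0.9t$ first fails. A failure $j$ steps after the starting time requires its martingale part to fall by $0.05k_1+0.09j$. By (T2), this has probability $o(1)$.

If there is no failure, (6) and the martingale strong law bound the upper density of $\{i:J_i\ne s\}$ by $e^{-c\lambda}$. The strong law for $\mathbf X_i$ gives the first part of (4), after decreasing $c$. The second part follows from (T1). $\square$

Let $\mathcal E_s$ be the event that the conclusions stated for $s$ in Theorem 4.3 hold. These two events are disjoint. If $\tau\ge k_1$, then $\rho=\infty$, and Lemma A.3 at $k=0$ proves the theorem. From now on, $\tau<k_1$.

### A.4. The Case $\beta<1/4$

Here $\rho=\infty$, $b=M^{-\Omega(1)}$, and $k_1=\lceil H^{10}\rceil$. For $t\le k_1$, consider the scores $\tilde a_m=(\tau a_m^\tau+\sum_{i\le k}X_{i,m})/t$ that result if all decisions are correct. They are independent and have magnitude at most $1-1/(2t)$.

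First replace $a_m^\tau$ by $\theta_m$. A monotone coupling with fair signs, together with $\operatorname{artanh}'\ge1$, gives $\theta_m\mathbb E\operatorname{artanh}\tilde a_m\ge\theta_m^2$. Undoing the replacement changes the sum over $m$ by at most $2t\epsilon\theta^2M=o(\lambda)$.

Each $|\operatorname{artanh}\tilde a_m|$ is at most $H$. Hence $\langle\operatorname{artanh}\tilde{\mathbf a},\boldsymbol\theta\rangle\ge\lambda/2$, except with probability $e^{-c\lambda/H^2}$. By (T1), the next decision then errs with probability at most $e^{-1/(8b^2H^2)}$. A union bound shows that w.h.p. $z_k=t$ at $t=k_1$. Lemma A.3 completes this case.

### A.5. The Drift for $\beta>1/4$

Set $k_0=\lceil\epsilon(b+\tau)\rceil$ and $k_2=100k_1$. For $k\le k_2$, our parameter choices and Lemma A.2(1) give
$$t/M\le\epsilon^9,\qquad\theta^2t\le\epsilon^9,\qquad\|\boldsymbol\xi_k\|=(1+O(\epsilon))\sqrt{kM}. \tag{7}$$
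If also $k\ge k_0$, then $t\le2k/\epsilon$, so
$$k\ge\epsilon^{-9},\qquad\theta t\le\epsilon\sqrt k. \tag{8}$$

**Lemma A.4.** *W.h.p., for all $k\le k_2$,*
$$\|\boldsymbol\xi_k\|_\infty\le2H\sqrt k,\qquad\|\mathbf w_k\|_\infty\le CH^2\|\mathbf w_k\|/\sqrt M .$$

*Proof.* We first show that $\|\mathbf v_k\|\ge c\sqrt M(\sqrt k+\theta t)$. If $\theta t\le\sqrt k/4$, this follows from (5) and (7). Otherwise $k<16\epsilon^9t$, so $y_k\ge t/2$ by Lemma A.2(2). The claim then follows from $\|\mathbf v_k\|\ge\sqrt\lambda\,y_k$.

Since $|a_m^t|\le1-1/(2t)$ and $t\le M$, we have $|v_{k,m}|\le|w_{k,m}|\le CH|v_{k,m}|$. Therefore the first assertion at time $k$ implies the second.

Changing $X_{k+1,m}$ can affect the decision only if $|\langle\mathbf w_k,\mathbf X_{k+1}\rangle|\le2|w_{k,m}|$. By (T3),
$$\big|\mathbb E[J_{k+1}(X_{k+1,m}-\theta_m)\mid\mathcal F_k]\big|\le C\|\mathbf w_k\|_\infty/\|\mathbf w_k\| .$$
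If the assertions hold before time $k$, the accumulated drift of $\xi_{k,m}$ is thus at most $CkH^2/\sqrt M\le\sqrt k$. By Azuma's inequality, w.h.p. its martingale part is at most $H\sqrt k$ for all $m$ and $k\le k_2$. Induction completes the proof. $\square$

Let $g=2\Phi-1$ and $d_k=\mathbb E[y_{k+1}-y_k\mid\mathcal F_k]$.

**Lemma A.5.** *W.h.p., for all $k_0\le k\le k_2$,*
$$d_k=(1+O(\epsilon))\,g\Big(\frac{y_k}{b\sqrt k}\Big)+O(\epsilon/b). \tag{9}$$

*Proof.* By (5), (8), and Lemma A.4, $\|\mathbf v_k\|_\infty\le3H\sqrt t$. Together with (7), this shows that the conditional standard deviation $\sigma$ of $\langle\mathbf w_k,\mathbf X_{k+1}\rangle$ is $(1+O(\epsilon))\sqrt{kM}$. Lemma A.2(3) gives $\langle\mathbf w_k,\boldsymbol\theta\rangle=\lambda(y_k+O(H^2))$. Consequently,
$$\mu:=\frac{\langle\mathbf w_k,\boldsymbol\theta\rangle}{\sigma}=(1+O(\epsilon))\frac{y_k}{b\sqrt k}+O(\epsilon/b). \tag{10}$$

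Put $S=\langle\mathbf w_k,\mathbf X_{k+1}-\boldsymbol\theta\rangle/\sigma$ and $V=\langle\boldsymbol\theta,\mathbf X_{k+1}-\boldsymbol\theta\rangle/\sqrt\lambda$. Then $J_{k+1}=\operatorname{sign}(\mu+S)$, apart from ties, and
$$y_{k+1}-y_k=J_{k+1}(1+V/\sqrt\lambda). \tag{11}$$
Given $\mathcal F_k$, we have $\operatorname{Var}V=1-O(\theta^2)$ and $\operatorname{Cov}(S,V)=\mu/\sqrt\lambda+O(\theta^2)$. This covariance is $O(\epsilon)$ by (8) and $|y_k|\le2t$.

By (T3) and Lemma A.4, the law of $(S,V)$ is within $CH^2/\sqrt M$ of the corresponding Gaussian law on convex sets. Integrate this estimate over the levels of $V$ in $[-H,H]$. The remaining tails contribute $O(e^{-H^2/2})$. We obtain
$$\mathbb E[J_{k+1}\mid\mathcal F_k]=g(\mu)+O(H^2/\sqrt M),$$
$$\mathbb E[J_{k+1}V\mid\mathcal F_k]=g'(\mu)\operatorname{Cov}(S,V)+O(H^3/\sqrt M).$$
Thus $d_k=g(\mu)+\mu g'(\mu)/\lambda+O(H^3/\sqrt M)$.

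The function $g$ is odd, Lipschitz, and concave on $[0,\infty)$. Hence $|\mu g'(\mu)|\le|g(\mu)|$ and $g((1+O(\epsilon))x)=(1+O(\epsilon))g(x)$. Since $H^3/\sqrt M=H^3/(b\lambda)\le\epsilon/b$, (10) yields (9). $\square$

Let $m_k=y_k-y_0-\sum_{i<k}d_i$. By (11), this martingale satisfies (T2). In particular, w.h.p.,
$$\max_{k\le k_2}|m_k|\le11bH^6. \tag{12}$$

### A.6. Escape

**Lemma A.6.** *Fix $s=\pm1$, a constant $K\ge9$, and a deterministic $k_*\in[k_0,k_1/2]$. The probability that $sy_{k_*}\ge K(b+\sqrt{k_*})$ but $\mathcal E_s$ fails is at most $e^{-cK}+o(1)$.*

*Proof.* We treat $s=1$; the other case is identical. Consider the barrier
$$y_{k_*+j}\ge y_{k_*}/2+j/b .$$
While it holds, the inequality $Kb/2+j/b\ge\sqrt{2Kj}$ gives $y_k\ge\sqrt{Kk}$. Then (9) gives $d_k\ge2/b$. A first violation by time $k_2$ therefore requires $m_{k_*+j}-m_{k_*}\le-Kb/2-j/b$. By (T2), this has probability at most $e^{-cK}$.

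Suppose that there is no violation. On $[k_1,k_2]$, the drift is positive and $y_k\ge bH^{10}/2$. By (12), $y_k$ never falls below half of a value that it has reached in this interval.

Once $y_k$ reaches a level $u\ge bH^{10}/2$, (9) gives a subsequent drift of at least $c\min\{1,u/(b^2H^5)\}$. It therefore reaches $2u$ within $C(u+b^2H^5)$ steps. After $O(H)$ doublings, which take $O(b^2H^6)<k_1$ steps in total, it reaches $b^2H^6$.

From then until $k_2$, (9) gives $d_k\ge0.99$. Hence
$$y_{k_2}\ge0.99\cdot98k_1-22bH^6\ge97k_1 .$$
At time $k_2$ we have $t\le101k_1\le M$, so Lemma A.2(2) gives $z_{k_2}\ge0.95t$. Lemma A.3 now applies. For $s=-1$, the final assertion of the theorem also follows, since the sum of $J$ over all $t$ rounds is at most $z_k$. $\square$

By Lemma A.2(2), $y_{k_0}=\tau+O(\epsilon(b+\tau))$. If $\rho=\infty$, apply Lemma A.6 with $k_*=k_0$ and let $K\to\infty$. This gives $\mathbb P[\mathcal E_+]\to1$.

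### A.7. The Limit Law

Let $\rho<\infty$, so that $y_{k_0}/b\to\rho$ in probability. Fix $B>0$, and put $k_*=\lfloor Bb^2\rfloor$ and $\nu=g'(0)=\sqrt{2/\pi}$.

By (9), $|d_k|\le|y_k|/(b\sqrt k)+C\epsilon/b$. Doob's inequality for $m_k$ and the discrete Grönwall inequality show that w.h.p. $|y_k|\le bH$ on $[k_0,k_*]$. On this interval, (8) and (9) give $d_k=o(1)$ and
$$d_k=\frac{\nu y_k}{b\sqrt k}+O\Big(\frac{\epsilon H}{\sqrt k}+\frac\epsilon b\Big).$$
The error terms sum to $o(b)$. Define
$$\Pi_k=\prod_{i=k_0}^{k-1}\Big(1+\frac\nu{b\sqrt i}\Big)=\exp\big(2\nu\sqrt k/b+o(1)\big).$$
Solving the linear recursion gives, w.h.p.,
$$\frac{y_{k_*}}{b\,\Pi_{k_*}}=\rho+\sum_{k=k_0}^{k_*-1}\frac{m_{k+1}-m_k}{b\,\Pi_{k+1}}+o(1).$$
By (11), the increments of $m_k$ have conditional variance $1+o(1)$ and bounded conditional fourth moments. Since $b\to\infty$, (T4) shows that the right-hand side converges in law to
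$$\mathcal N\Big(\rho,\ \int_0^Be^{-4\nu\sqrt u}\,du\Big).$$

As $B\to\infty$, the variance tends to $1/(8\nu^2)=\pi/16$. On the same scale, the threshold of Lemma A.6 is $K(1+\sqrt B)e^{-2\nu\sqrt B}$, which tends to zero. Letting $M$, then $B$, and then $K$ tend to infinity gives
$$\liminf_{M\to\infty}\mathbb P[\mathcal E_s]\ge\Phi(4s\rho/\sqrt\pi),\qquad s=\pm1 .$$
The events are disjoint and these bounds sum to one, which proves the theorem. $\square$

## B. Proof of Corollary 4.4

Here $\delta=T^{-1/2}$ and $\nabla f(\mathbf x)=\mathbf x$. An error increases $|x_n|$ by $\delta$, and a correct decision decreases it by at most $\delta$. On $\mathcal E_-$, therefore, $|x_n^{t+1}|\ge0.9\delta t$ for all $t\ge M$. For $T\ge4M$, this gives $T^{-1}\sum_{t\le T}|x_n^t|\ge0.4\sqrt T$. Taking expectations and summing over $n$ proves the first claim.

For majority voting, (T1) gives $P_{\mathsf E}\le\exp(-(1-2\alpha)^2\theta^2M/2)=o(1)$. The second claim follows from (1). $\square$

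## C. Proof of Theorem 4.5

Fix a coordinate, and write $\mathbf Z^t=\mathbf Y^t\hat U^t$. For $t\ge\tau$,
$$\mathbf a^{t+1}=\mathbf a^t+\frac{\mathbf Z^{t+1}-\mathbf a^t}{t+1}. \tag{13}$$
With $\mathbf Y$ uniform on $\{\pm1\}^M$ and $\varphi$ applied entrywise, define
$$\chi(\mathbf a)=\mathbb E\big[\mathbf Y\operatorname{sign}\langle\varphi(\mathbf a),\mathbf Y\rangle\big],\qquad\mathcal K=\big\{\mathbb E[\mathbf YF(\mathbf Y)]:|F|\le1\big\}.$$
Under fair coins, the conditional mean of $\mathbf Z^{t+1}$ is $\chi(\mathbf a^t)$. The set $\mathcal K$ is a polytope, contained in the unit Euclidean ball by Bessel's inequality. The map $\chi$ takes finitely many values, and $\chi(\mathbf a)$ maximizes $\langle\varphi(\mathbf a),\cdot\rangle$ over $\mathcal K$.

The vector $\chi(\mathbf a)$ also determines the decoder. Indeed, any $F$ attaining this maximum agrees with the decoder wherever the latter is nonzero. Applying this in both directions shows that two decoders with the same vector coincide.

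Call $\mathbf q$ *stable* if all score vectors near $\mathbf q$ use one decoder $A$, and $\mathbf q=\mathbb E[\mathbf YA(\mathbf Y)]$. There are finitely many stable points. Choose $r_0>0$ such that, for each of them, the decoder is constant within $\ell_\infty$-distance $2r_0$. If $\varphi$ is unbounded, the signed unit vectors $\pm\mathbf e_m$ are stable, because near them one weight exceeds all others combined.

**Step 1: Stable points trap the process.** Suppose that all biases have magnitude at most $r_0/M$, and that $\|\mathbf a^{t_0}-\mathbf q\|_\infty\le r_0$ for a stable $\mathbf q$ and $t_0\ge\tau$.

While its decoder is in use, the conditional mean of $\mathbf Z$ is within $r_0$ of $\mathbf q$. By (13), leaving the $2r_0$-neighborhood at time $t$ requires a martingale coordinate to exceed $r_0t$ in magnitude. Thus the decoder ever changes with conditional probability at most
$$\eta(t_0)=2M\sum_{t>t_0}e^{-r_0^2t/2},$$
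which tends to zero as $t_0\to\infty$. In particular, under fair coins, any stable limit point is almost surely the limit.

Steps 2 and 3 concern fair coins.

**Step 2: The scores converge.** By (13) and Azuma's inequality, almost surely $\operatorname{dist}(\mathbf a^t,\mathcal K)=O(t^{-1/3})$. The polytope $\mathcal K$ meets the boundary of the cube only at the points $\pm\mathbf e_m$. By Step 1, we may therefore restrict attention to trajectories contained in a compact box on which $\varphi$ is $C^2$.

Let
$$\Psi(\mathbf a)=\sum_m\int_0^{a_m}\varphi(u)\,du,\qquad\Gamma(\mathbf a)=\max_{\mathbf q\in\mathcal K}\langle\varphi(\mathbf a),\mathbf q-\mathbf a\rangle .$$
On the box, $\Psi$ is bounded and convex, and $\Gamma$ is Lipschitz. Convexity gives
$$\Psi(\mathbf a^{t+1})-\Psi(\mathbf a^t)\ge\frac{\Gamma(\mathbf a^t)+\langle\varphi(\mathbf a^t),\mathbf Z^{t+1}-\chi(\mathbf a^t)\rangle}{t+1}.$$
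The martingale terms have an almost surely convergent sum. Since $\Gamma\ge0$ on $\mathcal K$, the negative part of $\Gamma(\mathbf a^t)$ is $O(t^{-1/3})$. It follows that $\sum_t|\Gamma(\mathbf a^t)|/t<\infty$. Consecutive values of $\Gamma(\mathbf a^t)$ differ by $O(1/t)$, so $\Gamma(\mathbf a^t)\to0$.

Every limit point is thus an *equilibrium*, meaning a point of $\mathcal K$ where $\Gamma=0$. If two equilibria $\mathbf q,\mathbf q'$ lie in the relative interior of the same face, then both $\varphi(\mathbf q)$ and $\varphi(\mathbf q')$ are orthogonal to $\mathbf q-\mathbf q'$. Strict monotonicity of $\varphi$ forces $\mathbf q=\mathbf q'$. There are therefore finitely many equilibria. Since the steps tend to zero, $\mathbf a^t$ converges.

**Step 3: The limit is stable.** If an equilibrium $\mathbf q$ satisfies $\langle\varphi(\mathbf q),\mathbf y\rangle\ne0$ for every sign vector $\mathbf y$, then the decoder is locally constant and $\chi(\mathbf q)$ is the unique maximizer. Thus $\mathbf q$ is stable.

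It remains to exclude convergence to an equilibrium with $\langle\varphi(\mathbf q),\mathbf y\rangle=0$ for some $\mathbf y$. Put
$$D=\operatorname{diag}\varphi'(\mathbf q),\qquad\boldsymbol\omega_t=t\big(\varphi(\mathbf a^t)-\varphi(\mathbf q)\big),\qquad G_t=t\langle\varphi(\mathbf a^t),\chi(\mathbf a^t)-\mathbf q\rangle\ge0 .$$
For $\mathbf a$ near $\mathbf q$, the vector $\chi(\mathbf a)$ also maximizes $\langle\varphi(\mathbf q),\cdot\rangle$, so $\langle\varphi(\mathbf q),\chi(\mathbf a)-\mathbf q\rangle=0$. Near $\mathbf q$, therefore, $G_t$ is the maximum of $\langle\boldsymbol\omega_t,\mathbf u-\mathbf q\rangle$ over the finitely many local values $\mathbf u$ of $\chi$. Also, (13) gives
$$\boldsymbol\omega_{t+1}-\boldsymbol\omega_t=D(\mathbf Z^{t+1}-\mathbf q)+O(\|\mathbf a^t-\mathbf q\|+1/t).$$
Thus $G_t$ has bounded increments near $\mathbf q$, and its drift is at least
$$\langle D(\chi(\mathbf a^t)-\mathbf q),\chi(\mathbf a^t)-\mathbf q\rangle-O(\|\mathbf a^t-\mathbf q\|+1/t).$$

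Call $t$ *active* if $\chi(\mathbf a^t)\ne\mathbf q$. In a sufficiently small neighborhood $\mathcal O$ of $\mathbf q$, the drift at every late active time is at least a constant $\gamma>0$. Every time with $G_t>0$ is active.

From a late active time in $\mathcal O$, we have $G_{t+1}\ge\gamma/2$ with probability bounded below. For small $\kappa>0$, the process $\exp(-\kappa(G_{t+1+j}-\gamma j/2))$ is then a supermartingale until it reaches $1$ or the scores leave $\mathcal O$. By the maximal inequality, with probability at least some $p>0$, either the scores leave $\mathcal O$ or $G_t$ grows linearly.

Both outcomes are incompatible with the event $E$ that the scores stay in $\mathcal O$ after a fixed time and converge to $\mathbf q$, since convergence implies $G_t/t\to0$. So $\mathbb P[E\mid\text{past}]\le1-p$ at each late active time. By Lévy's zero–one law, almost surely on $E$ there are only finitely many active times.

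On $E$, the decoder is therefore eventually the fixed decoder with vector $\mathbf q$. Then $\mathbf u_t=t(\mathbf a^t-\mathbf q)$ eventually differs by a constant from the centered i.i.d. walk generated by that decoder. The projection of this walk onto $D\mathbf y$ has positive variance, because $|\langle D\mathbf y,\mathbf Z\rangle|=|\langle D\mathbf y,\mathbf Y\rangle|$ is nonconstant for $M\ge2$. By Taylor's theorem and the law of the iterated logarithm,
$$t\langle\varphi(\mathbf a^t),\mathbf y\rangle=\langle D\mathbf y,\mathbf u_t\rangle+O(\ln\ln t)$$
takes both signs infinitely often. This contradicts the constancy of the decoder. Hence $\mathbb P[E]=0$, the limit is almost surely stable, and part 1 follows.

**Step 4: Weak signals.** Choose $t_0$ so large that $2N\eta(t_0)\le\eta/3$ and that, under fair coins, all $N$ score vectors are within $r_0$ of stable points at time $t_0$ with probability at least $1-\eta/3$. Set
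$$\theta_0=\min\{r_0/M,\ \eta/(3t_0NM)\}.$$
The biased and fair processes can be coupled to agree through round $t_0$, except with probability at most $t_0NM\theta_0\le\eta/3$. Applying Step 1 to both processes shows that their decoders agree forever with probability at least $1-\eta$. This proves part 2. $\square$

## D. Proof of Corollary 4.6

Every decoder $A$ is odd. Its conditional advantage is therefore
$$\mathbb E A(\mathbf X)=\sum_m\theta_m\hat A(m)+O_M(\theta^2),\qquad\hat A(m):=\mathbb E[Y_mA(\mathbf Y)],$$
where $\mathbf Y$ is uniform. By Theorem 4.5, $\mathbb E\hat A_n^t(m)$ differs from its value under fair coins by $o(1)$, uniformly in $t$.

Under fair coins, this value is the same for all $m$ by symmetry. It is at most $\mu_M/M$, because every decoder satisfies
$$\sum_m\hat A(m)=\mathbb E\Big[A(\mathbf Y)\sum_mY_m\Big]\le\mu_M .$$
Since $\sum_m\theta_m=\theta(M-2rL)>0$, the upper bound follows. Majority voting, which is used in round 1, has $\hat A(m)=\mu_M/M$ and attains it.

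For $r=1$, the true LLR weights undo the inversions and then take a majority. Their advantage is $\mu_M\theta+o(\theta)$. $\square$
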